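# THE PRICE OF A SHARED POINT: ACCURACY AND RANDOMNESS LIMITS FOR VALUE-GAP ORACLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A value-gap, or ghost, hypergradient subtracts the adjoints of a training problem and its validation-tilted copy at one randomly perturbed outer point. Its existing guarantee assumes an error bound for the two solves and a perturbation with a density. We determine what remains without each assumption, for sample reweighting with $m$ weights, bounded and possibly nonconvex losses, and a smooth value gap.

The perturbation itself supplies an error bound. When both solves are within a sufficiently small $\varepsilon$ of global optimality, the optimal worst-case gradient error of one call at tilt $\tau$ has order $(m\varepsilon/\tau^2)^{1/3}$. Averaging $\sqrt m\log m$ calls replaces $m$ by $\sqrt m$. For large $m$, polynomially many adaptive calls gain at most a further factor $O((\log m)^{1/6})$.

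With exact solves but only $b$ random bits, the optimal error after $k$ calls is $2^{-kb/m}$, up to factors polynomial in $m$, whenever $k$ divides $m$.

The lower bounds assume a small tilt and a method that sees the difference of the adjoints, not each adjoint separately. They hold even for convex lower problems and a strongly convex gap.

## 1 INTRODUCTION

Sample reweighting chooses the weights of training examples so that the trained model does well on validation data. When training has several minimizers, the trained model need not be differentiable in the weights. Optimal values are better behaved, and *Ghost Hypergradients* (Anonymous, 2027), cited below as GH, builds an oracle from them. For a vector $\ell(w)$ of example losses, set

$$F_s(w,\lambda)=\langle\lambda,\ell(w)\rangle+R(w)+s\mathcal L_{\rm val}(w),\qquad v_s(\lambda)=\min_{w\in\mathcal W}F_s(w,\lambda),\qquad \Delta_\tau=\frac{v_\tau-v_0}{\tau}.\tag{1}$$

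One call solves the problems $s=0$ and $s=\tau$ at a common point and returns

$$d=\frac{\ell(w_\tau)-\ell(w_0)}{\tau}.\tag{2}$$

Even if $\Delta_\tau$ is smooth, the two solves may break a tie differently, and then $d$ is far from $\nabla\Delta_\tau$. Theorem 4 of GH excludes this under two hypotheses. The common point must be drawn from a density, and each solve must satisfy an error bound. GH notes that floating-point draws only approximate the first hypothesis and that the second is unverified for deep networks.

We ask how far that theorem can be pushed. Our starting point is that both values in (1) are concave in the weights. A Lipschitz concave function has limited curvature to spend on ties and near-ties, which yields guarantees without any assumed error bound. The lower bounds spend that curvature where it does the most harm. Accuracy is measured on the scale

$$\eta(M):=\Big(\frac{\beta L M\varepsilon}{\tau^2}\Big)^{1/3},\tag{3}$$

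where $L$ bounds $\|\ell\|$, $\beta$ is the smoothness of $\Delta_\tau$, and $\varepsilon$ is the objective gap of the solves.

| Solves | Random bits | Calls $k$ | Optimal worst-case gradient error |
|---|---|---|---|
| gap $\varepsilon$ | unlimited | $1$ | $\Theta(\eta(m))$ |
| gap $\varepsilon$ | unlimited | $\sqrt m\ln m\le k\le m^{O(1)}$ | $\eta(\sqrt m)$, within $O((\log m)^{1/6})$ |
| exact | $b$ | any divisor of $m$ | $2^{-kb/m}$, within $m^{O(1)}$ |

*Table 1: Results for methods that observe (2), with $\tau\beta\le L/6$. The first two rows need small $\varepsilon$, the second needs large $m$, and the third treats $L,\beta,\tau$ as fixed.*

**Contributions.** There are three. First, we show that the shared point creates a quadratic error bound for arbitrary continuous bounded losses, with the optimal dependence on $m$. Second, we identify the solve accuracy that is necessary and sufficient for stationarity of the gap using (2), up to a logarithmic factor. Third, we prove a tradeoff between calls and random bits with the exact constant in the exponent. Its proof uses optimal transport to place a tie at every point that any seed could query, so that exact solves imitate Gaussian noise.

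## 2 RELATED WORK

**Value-gap directions.** The two-solve construction appears in equilibrium propagation (Scellier & Bengio, 2017) and in penalty methods (Kwon et al., 2024). Closest to this paper are GH and Yang et al. (2026), who both perturb the two problems at a common point. The latter prove Clarke stationarity of the hyperobjective for definable data. Their direction estimate (Proposition 2.3) uses distances to the solution sets, whereas ours uses objective gaps and comes with lower bounds. Recent stochastic bilevel lower bounds (Gu et al., 2026; Pan & Yang, 2026) concern noisy gradients of a strongly convex lower level, where ties do not occur.

**Stability from perturbation.** Generic linear perturbations give nondegenerate minimizers (Drusvyatskiy & Lewis, 2011), and the isolation lemma quantifies uniqueness for set systems (Mulmuley et al., 1987). Lee et al. (2018) use the near-linearity of convex functions at random points to compute subgradients from values. Proposition 1 adapts the contact-set argument behind Jensen's lemma (Jensen, 1988). Theorem 4 uses the coordinate-by-coordinate count of the isolation lemma. Theorem 2(b) hides a random direction, as Jin et al. (2018) do for inexact values. Here the concealment must also be realized by nearly optimal lower solutions.

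**Randomness in nonsmooth computation.** Kakade & Lee (2018) obtain correct subgradients cheaply from one continuous random direction. Chari et al. (1995) count the random bits needed for isolation. Deterministic Goldstein stationarity needs exponentially many queries (Kornowski, 2026; Ding & Yuan, 2026). Enumerating seeds turns deterministic lower bounds into bounds on $k2^b$. For a smooth gap that route says nothing beyond $b\approx\log m$, since $m+1$ exact values determine the gradient to any accuracy. Theorem 3 instead bounds $k(b+1)$. We know of no earlier bounds matching Table 1.

## 3 PROBLEM AND ORACLE MODEL

Let $m\ge4$. Write $\mathbb B$ for the closed unit ball of $\mathbb R^m$, $U$ for its interior, and $\Lambda=\frac12\mathbb B$. In (1), $\mathcal W$ is compact and $\ell,R,\mathcal L_{\rm val}$ are continuous. The variable $\lambda$ is the offset from a reference weighting, whose loss is absorbed in $R$. We work with weights directly, where GH uses logits.

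**Assumption 1 (Bounded losses and smooth gap).** $\|\ell(w)\|\le L$ on $\mathcal W$, and $\Delta_\tau$ has a $\beta$-Lipschitz gradient on $U$.

The second condition is Assumption 3 of GH. Neither $v_0$ nor $v_\tau$ needs to be smooth.

**Definition 1 (Solvers and methods).** Given $\lambda\in U$, an *$\varepsilon$-solver* picks $w_0,w_\tau$ with $F_s(w_s,\lambda)\le v_s(\lambda)+\varepsilon$ and returns (2). Its choice may depend on the queries so far. It is *exact* if $\varepsilon=0$. A *$k$-call method* makes $k$ adaptive, possibly randomized queries. It *uses $b$ bits* if all its randomness is a seed with at most $2^b$ values. A method *with values* also receives the exact $\Delta_\tau(\lambda)$ at each query. All rules are measurable.

We consider two tasks. The *gradient error* of an output $\hat g$ is $\|\hat g-\nabla\Delta_\tau(0)\|$. The *stationarity error* of an output $\hat\lambda\in\Lambda$ is $\|\mathcal G(\hat\lambda)\|$, where

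$$\mathcal G(\lambda)=\beta\big(\lambda-\Pi_\Lambda(\lambda-\nabla\Delta_\tau(\lambda)/\beta)\big).$$

## 4 SHARED-POINT READOUTS

### 4.1 An error bound from the perturbation

**Proposition 1 (The shared point certifies the readout).** *Suppose only that $\|\ell\|\le L$. Fix $s\in\{0,\tau\}$ and $\alpha\in(0,1)$, and draw $\bar\lambda$ uniformly from a ball of radius $\delta$. With probability at least $1-\alpha$, $v_s$ is differentiable at $\bar\lambda$ and*

$$\|\ell(w)-\nabla v_s(\bar\lambda)\|^2\le\frac{2mL}{\alpha\delta}\big(F_s(w,\bar\lambda)-v_s(\bar\lambda)\big)\qquad\text{for all }w\in\mathcal W.\tag{4}$$

Nearly optimal models may lie far apart, but their loss vectors are close, and (2) reads nothing else.

### 4.2 Two algorithms

**Algorithm 1 (Averaged readout at $\lambda$).** Query $k$ independent uniform points of $\lambda+\delta\mathbb B$. Return the mean $\hat g$ of the answers.

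For $k=1$ this is the GH readout with a uniform perturbation.

**Algorithm 2 (Block readout at $0$, for $k\le m$).**

1. Split the coordinates into $k$ blocks of size at most $j=\lceil m/k\rceil$.
2. Put $q=\lfloor2^{b/j}\rfloor$ and draw one seed $z$ uniformly from $\{1,\dots,q\}^j$.
3. For each block, query the point whose coordinates in that block are $\delta z_1/(q\sqrt j),\delta z_2/(q\sqrt j),\dots$ and whose other coordinates vanish. Copy that block of the answer into $\hat g$.

Every block reuses the same seed, so the method uses $b$ bits.

## 5 MAIN THEORY

We treat (i) inexact solves with unlimited randomness and (ii) exact solves with limited randomness. Appendix A proves the upper bounds and Appendix B the lower bounds.

### 5.1 Solve accuracy

In this subsection $\varepsilon>0$.

**Theorem 1 (Directions without certificates).** *Let Assumption 1 hold, $\lambda\in\Lambda$, $0<\delta<1/2$, and $M_k=\sqrt m+m\ln(ek)/k$. For every $\varepsilon$-solver, Algorithm 1 satisfies*

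$$\mathbb E\|\hat g-\nabla\Delta_\tau(\lambda)\|\le\beta\delta+\frac{15}{\tau}\sqrt{\frac{LM_k\varepsilon}{\delta}},\tag{5}$$

$$\big(\mathbb E\|\hat g-\nabla\Delta_\tau(\lambda)\|^2\big)^{1/2}\le\beta\delta+\frac3\tau\sqrt{\frac{L\sqrt m\,\varepsilon}{\delta}}+\frac{2L}{\tau\sqrt k}.\tag{6}$$

*If $\eta(M_k)<\beta/2$, the radius $\delta=\eta(M_k)/\beta$ makes (5) equal to $16\,\eta(M_k)$.*

Here $M_1\le2m$, and $M_k\le3\sqrt m$ once $k\ge\sqrt m\ln m$.

**Corollary 1 (Stationarity without certificates).** *Let Assumption 1 hold and $\eta_*=\eta(\sqrt m)<\beta/2$. From $\lambda^0\in\Lambda$, iterate $\lambda^{t+1}=\Pi_\Lambda(\lambda^t-\hat g_t/\beta)$. Compute $\hat g_t$ by Algorithm 1 with any $\varepsilon$-solver, $\delta=\eta_*/\beta$ and $k\ge(2L/(\tau\eta_*))^2$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\mathcal G(\lambda^t)\|^2\le\frac{8\beta(\Delta_\tau(\lambda^0)-\min_\Lambda\Delta_\tau)}{T}+400\,\eta_*^2.$$

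The lower bounds need only easy problems. Call an instance *benign* if it satisfies Assumption 1, both lower problems are convex, and $\Delta_\tau$ is $\beta/4$-strongly convex on $U$.

**Theorem 2 (Accuracy lower bounds).** *Assume $\tau\beta\le L/6$.*

*(a) Suppose $\eta(m)\le\beta/\sqrt m$. For every one-call method without values, some benign instance and $\varepsilon$-solver force gradient error at least $\eta(m)/36$ with probability at least $2/3$.*

*(b) Consider any $k$-call method. Put $K=2\ln(6(k+1))$ if it has no values and $K=3(k+1)$ if it has. Suppose $m\ge100K$ and $\eta(\sqrt m)\le\beta/2$. For either task, some benign instance and $\varepsilon$-solver force error at least $\eta(\sqrt{m/K})/14$ with probability at least $2/3$.*

Part (a) covers every perturbation law and every postprocessing, so the factor $m$ in (4) has the right order. In the range of part (b), reaching stationarity error $r$ from directions alone is possible at

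$$\varepsilon\asymp\frac{\tau^2r^3}{\beta L\sqrt m},$$

and impossible if $\varepsilon$ is larger by a sufficient multiple of $\sqrt{\log(k+1)}$.

### 5.2 Random bits

With a continuous perturbation and exact solves, one call has error at most $\beta\delta$ for arbitrarily small $\delta$. A finite seed behaves differently.

**Proposition 2 (Exact solves imitate noise).** *Assume $\tau\beta\le L/6$. Let $f:\mathbb R^m\to\mathbb R$ have a $\beta$-Lipschitz gradient with $\|\nabla f(0)\|\le\beta$, and let $0<\sigma\le L/(2\tau k\sqrt{2m})$. Fix a $k$-call method using $b$ bits, with or without values. There are a random instance and an exact solver such that:*

1. *Assumption 1 holds, both lower problems are convex, and $\Delta_\tau=f$ on $U$.*
2. *For every seed, the errors $\xi_t=d_t-\nabla f(\lambda_t)$ at the $k$ queries have joint density at most $2^{k(b+1)}$ times that of $k$ independent $N(0,\sigma^2I)$ vectors.*

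**Theorem 3 (Randomness lower bound).** *Assume $\tau\beta\le L/6$ and put $\rho=\min\{\beta/4,\,L/(2\tau k^{3/2})\}$. Consider any $k$-call method using $b$ bits. Set $n=m$ if it has no values. If it has values, assume $k\le m/2$ and set $n=m-k$. For either task, some benign instance with a quadratic gap and some exact solver force error greater than*

$$\frac{\rho}{10}\,2^{-k(b+1)/n}$$

*with probability at least $1-2^{1-n}$.*

**Theorem 4 (Reusing the seed).** *Under Assumption 1, for $0<\delta<1$ and every exact solver, Algorithm 2 has expected gradient error at most*

$$\frac{4mL}{\tau}\,2^{-b/\lceil m/k\rceil}+\beta\delta\sqrt k.$$

**Corollary 2 (The exact exponent).** *Assume $\tau\beta\le L/6$ and that $k$ divides $m$. Let $\mathcal E(k,b)$ be the minimax expected gradient error of $k$-call, $b$-bit methods without values, over exact solvers and instances satisfying Assumption 1. Then*

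$$\frac{\beta}{160\,m^{3/2}}\,2^{-kb/m}\le\mathcal E(k,b)\le\frac{4mL}{\tau}\,2^{-kb/m}.$$

Up to these prefactors, each call delivers as many bits of the gradient as the seed contains, although the answer is a vector of $m$ exact real numbers.

## 6 CONCLUSION AND LIMITATIONS

For sample reweighting, the certificate hypothesis of GH can be removed at the cost of an $\varepsilon^{1/3}$ error that grows with the number of weights. The density hypothesis can be traded for additional calls at the rate in Corollary 2.

Several restrictions remain:

- The gap $\varepsilon$ is measured from the global optimum and need not be computable.
- The upper bounds concern $\Delta_\tau$, not its limit as $\tau\downarrow0$.
- The lower bounds do not cover methods that inspect $w_0$, $w_\tau$ or the separate adjoints.
- With inexact solves, we do not determine the optimal error for $1\ll k\ll\sqrt m$ or for methods with values.
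- For fixed $L,\beta,\tau$, the factor $k^{-3/2}$ in $\rho$ means that Theorem 3 forces $k(b+1)\gtrsim m$ only at errors polynomially small in $m$. Its instances depend on the method and may have size exponential in $b$, so it does not predict failure on ordinary data.

## AI USE AND REPRODUCIBILITY STATEMENT

This paper, including its proofs, was produced by an AI model. It reports no experiments.

## A SUPPLEMENTARY PROOFS FOR THE UPPER BOUNDS

### A.1 Notation

For convex $h:\mathbb R^m\to\mathbb R$, let

$$\partial_\varepsilon h(x)=\{p:\ h(z)\ge h(x)+\langle p,z-x\rangle-\varepsilon\ \text{ for all }z\}.$$

The function $-v_s$ is convex and $L$-Lipschitz on $\mathbb R^m$. Since $v_s(z)\le F_s(w,z)$ for all $z$,

$$F_s(w,x)\le v_s(x)+\varepsilon\quad\Longrightarrow\quad-\ell(w)\in\partial_\varepsilon(-v_s)(x).\tag{7}$$

**Lemma 1 (Upper contact).** *Suppose $h$ is convex and*

$$h(z)\le h(x)+\langle g,z-x\rangle+\tfrac A2\|z-x\|^2\quad\text{for all }z.\tag{8}$$

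*Then $\|p-g\|^2\le2A\varepsilon$ for all $p\in\partial_\varepsilon h(x)$. In particular, $\nabla h(x)$ exists and equals $g$.*

*Proof.* Compare the upper and lower bounds on $h(z)$ at $z=x+(p-g)/A$. Taking $\varepsilon=0$ gives $\partial h(x)=\{g\}$. □

### A.2 Proof of Proposition 1

Let $h=-v_s$ and $A=mL/(\alpha\delta)$. Let $E$ be the closed set of points $x$ at which (8) holds for some $g$. By (7) and Lemma 1, (4) holds on $E$. It remains to bound the measure of $E$.

Take $x,x'\in E$ with gradients $g,g'$. Then $g'\in\partial_\varepsilon h(x)$ for $\varepsilon=h(x)-h(x')-\langle g',x-x'\rangle$. Apply Lemma 1, exchange the two points, and add the results:

$$\|g-g'\|^2\le A\langle g-g',x-x'\rangle.$$

Expanding the square shows that $\mathcal T(x)=x-\nabla h(x)/A$ is 1-Lipschitz on $E$.

For any $y$, the function $h(z)-\frac A2\|z-y\|^2$ has a maximizer $x$, because $h$ is Lipschitz. This point satisfies (8) with $g=A(x-y)$. Hence $x\in E$, $\mathcal T(x)=y$, and $\|x-y\|\le L/A=\alpha\delta/m$.

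Let $B$ be the sampling ball. We have shown that $\mathcal T(E\cap B)$ contains the concentric ball of radius $(1-\alpha/m)\delta$. A 1-Lipschitz map does not increase volume, so

$$\Pr(\bar\lambda\in E)\ge(1-\alpha/m)^m\ge1-\alpha.\qquad\square$$

### A.3 Proofs of Theorem 1 and Corollary 1

Fix $s\in\{0,\tau\}$. Let $x_t$ be the $t$-th query and $\zeta_t=\ell(w_{s,t})-\nabla v_s(x_t)$, which is defined almost surely. Write $\mathbb E_t$ and $\Pr_t$ for conditioning on the earlier calls, and put $S^2=2mL\varepsilon/\delta$.

*Step 1: tails.* Proposition 1 gives $\Pr_t(\|\zeta_t\|>r)\le S^2/r^2$.

*Step 2: bias.* Let $h=-v_s$ and $\bar h(x)=\mathbb E\,h(x+\delta Y)$, with $Y$ uniform on $\mathbb B$. For convex $L$-Lipschitz $h$, the gradient of $\bar h$ is $\mathbb E\nabla h(\cdot+\delta Y)$ and is $\sqrt mL/\delta$-Lipschitz (Duchi et al., 2012, Lemma E.2). By (7),

$$h(x_t+z)\ge h(x_t)-\langle\ell(w_{s,t}),z\rangle-\varepsilon\quad\text{for all }z.$$

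Taking $\mathbb E_t$ gives $-\mathbb E_t\ell(w_{s,t})\in\partial_\varepsilon\bar h(\lambda)$. Lemma 1, applied to $\bar h$, yields $\|\mathbb E_t\zeta_t\|\le Sm^{-1/4}$.

*Step 3: averaging.* Let $\zeta_t'=\zeta_t\mathbf 1\{\|\zeta_t\|\le S\sqrt k\}$ and $\zeta_t''=\zeta_t-\zeta_t'$. Integrating the tail bound gives

$$\mathbb E_t\|\zeta_t'\|^2\le S^2\ln(ek),\qquad\mathbb E_t\|\zeta_t''\|\le2S/\sqrt k.$$

Write $\zeta_t=(\zeta_t'-\mathbb E_t\zeta_t')+(\zeta_t''-\mathbb E_t\zeta_t'')+\mathbb E_t\zeta_t$. The first terms are orthogonal martingale differences, so

$$\mathbb E\Big\|\frac1k\sum_t\zeta_t\Big\|\le S\Big(5\sqrt{\frac{\ln(ek)}k}+m^{-1/4}\Big)\le\sqrt{\frac{52LM_k\varepsilon}{\delta}},$$

where the last step is Cauchy–Schwarz. The vector $\tau(d_t-\nabla\Delta_\tau(x_t))$ is the difference of the errors $\zeta_t$ for $s=\tau$ and $s=0$. Also $\|\nabla\Delta_\tau(x_t)-\nabla\Delta_\tau(\lambda)\|\le\beta\delta$. Since $2\sqrt{52}<15$, this proves (5).

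For (6), Step 2 gives $\|\mathbb E_td_t-\nabla\Delta_\tau(\lambda)\|\le\beta\delta+2Sm^{-1/4}/\tau$. The martingale differences $d_t-\mathbb E_td_t$ have second moment at most $4L^2/\tau^2$. Their mean therefore has $L^2$ norm at most $2L/(\tau\sqrt k)$. □

*Proof of Corollary 1.* The inexact projected-gradient inequality (GH, Appendix C.10), at step size $1/\beta$, reads

$$\sum_{t<T}\|\mathcal G(\lambda^t)\|^2\le8\beta\big(\Delta_\tau(\lambda^0)-\min_\Lambda\Delta_\tau\big)+16\sum_{t<T}\|\hat g_t-\nabla\Delta_\tau(\lambda^t)\|^2.$$

By (6), each squared error has expectation at most $(5\eta_*)^2$. □

### A.4 Proof of Theorem 4

Fix a coordinate $i$, and let $x$ be the query for its block. Let $I(x)$ be the interval between the two one-sided partial derivatives of $v_0$ in coordinate $i$. By (7), $\ell_i(w_0)\in I(x)$. Since $v_\tau=v_0+\tau\Delta_\tau$, also $\ell_i(w_\tau)-\tau\partial_i\Delta_\tau(x)\in I(x)$. Thus $|\hat g_i-\partial_i\Delta_\tau(x)|\le|I(x)|/\tau$.

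Condition on all seed entries except the one used in coordinate $i$. Then $x$ is uniform on $q$ points of a line. Along this line $v_0$ is concave and $L$-Lipschitz, so the $q$ interval lengths sum to at most $2L$. Hence $\mathbb E|I(x)|\le2L/q$.

Sum over $i$ and use $q\ge2^{b/j}/2$. Every query has norm at most $\delta$, so replacing $x$ by $0$ costs at most $\beta\delta$ in each of $k$ orthogonal blocks. □

## B SUPPLEMENTARY PROOFS FOR THE LOWER BOUNDS

### B.1 From convex functions to instances

**Lemma 2 (Realization).** *Assume $\tau\beta\le L/6$. Let $f$ be as in Proposition 2, and let $h$ be convex and $L/2$-Lipschitz on $\mathbb R^m$. There is an instance satisfying Assumption 1, with convex lower problems and $\Delta_\tau=f$ on $\mathbb B$, that has the following property. Whenever $x\in U$, $p\in\partial h(x)$ and $p'\in\partial_\varepsilon h(x)$, an $\varepsilon$-solver may answer*

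$$d=\nabla f(x)+(p'-p)/\tau.\tag{9}$$

*Proof.* For $s\in\{0,\tau\}$, the function $H_s=h+\frac{\tau\beta}2\|\cdot\|^2-sf$ is convex. Define

$$\mathcal W=L\mathbb B,\qquad\ell(w)=-w,\qquad R_s(w)=\max_{z\in\mathbb B}\{\langle w,z\rangle-H_s(z)\},$$

and take $R=R_0$ and $\mathcal L_{\rm val}=(R_\tau-R_0)/\tau$. Then $F_s(w,x)=R_s(w)-\langle w,x\rangle$ is convex in $w$. It is at least $-H_s(x)$ for $x\in\mathbb B$.

Let $x\in\mathbb B$ and $g\in\partial_\varepsilon h(x)$, so that $\|g\|\le L/2$. The vector $w=g+\tau\beta x-s\nabla f(x)$ has norm at most $L/2+3\tau\beta\le L$ and lies in $\partial_\varepsilon H_s(x)$. Therefore $F_s(w,x)\le-H_s(x)+\varepsilon$.

The case $\varepsilon=0$ gives $v_s=-H_s$ on $\mathbb B$, so $\Delta_\tau=f$ there. Choosing $g=p'$ for $s=0$ and $g=p$ for $s=\tau$ gives (9). □

**Remark 1.** The validation loss does not blow up with $1/\tau$, since $|\mathcal L_{\rm val}|\le\max_{\mathbb B}|f|$. If validation may depend on $\lambda$, as in GH, one can instead take $\mathcal L_{\rm val}=f(\lambda)$ and read the adjoints $\nabla_\lambda F_s$. The answers (9) remain admissible, and $f$ is then the optimistic objective itself.

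Below, unspecified queries are answered by $\nabla f(x)$. Each proof bounds the success probability for a random instance and solver. Averaging then supplies a fixed pair.

### B.2 Proof of Theorem 2

For $0<r\le\beta/4$ and $\|a\|\le r$, put

$$\delta=48r/\beta,\qquad\chi(x)=(1-\|x\|^2/\delta^2)_+^2,\qquad f_a(x)=\tfrac\beta4\|x\|^2+\chi(x)\langle a,x\rangle.$$

Then $\nabla f_a(x)=\frac\beta2x+J(x)a$, where $J(x)=\chi(x)I+\nabla\chi(x)x^\top$. With $y=(1-\|x\|^2/\delta^2)_+$, this symmetric matrix has eigenvalues $y^2$ and $5y^2-4y$. So $\|J(x)\|\le1$, $J(0)=I$, and $J=0$ outside $\delta\mathbb B$.

Inside $\delta\mathbb B$ we have $\|\nabla\chi\|\le2/\delta$ and $\|\nabla^2\chi\|\le8/\delta^2$. The gradient of $\chi(x)\langle a,x\rangle$ is therefore Lipschitz with constant $12r/\delta=\beta/4$, and Lemma 2 gives benign instances. For $x\in\Lambda$ we have $\|x-\nabla f_a(x)/\beta\|\le\frac14+r/\beta\le\frac12$, so $\mathcal G(x)=\nabla f_a(x)$.

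**Part (a).** Take $r=\eta(m)/9$, $\gamma=\tau r$ and $\omega=4\gamma\delta/L$. Draw independently:

- $a$ uniformly from $r\mathbb B$;
- a uniformly random orthonormal basis $q_1,\dots,q_m$;
- offsets $\theta_1,\dots,\theta_m$ uniformly from $(0,\omega)$;
- $\nu\in[0,1]$ with $\nu^m$ uniform.

Let $\phi_i$ be the convex piecewise linear function that vanishes near $0$ and whose slope rises by $\gamma$ at each point of $\theta_i+\omega\mathbb Z$. The function $\sum_i\phi_i(\langle q_i,x\rangle)$ is the maximum of its affine pieces. Let $h$ be the maximum of those pieces whose slope has norm at most $L/2$.

At $x\in\delta\mathbb B$, an active piece has slope $p$ with $\|p\|\le\gamma(\delta/\omega+\sqrt m)=L/4+\gamma\sqrt m$. The hypotheses give $\gamma(\sqrt m+1)\le L/4$. So $h$ retains this piece and its neighbors with slopes $p+\gamma q_i$.

Fix the randomness of the method, and hence its query $x$. If $\|x\|>\delta$, the answer is independent of $a$. The error is then at most $r/4$ with probability at most $4^{-m}$.

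Otherwise, let $D_i$ be the distance from $\langle q_i,x\rangle$ up to the next kink of $\phi_i$. The $D_i$ are independent, uniform on $(0,\omega)$, and independent of the basis. Let $i^*$ index the smallest. With probability at least $1-e^{-3}$,

$$\gamma D_{i^*}\le\frac{3\gamma\omega}m=\frac{576\,\tau^2r^3}{m\beta L}\le\varepsilon.$$

The piece with slope $p+\gamma q_{i^*}$ lies $\gamma D_{i^*}$ below $h$ at $x$. On this event, convexity of $\partial_\varepsilon h(x)$ gives $p+\nu\gamma q_{i^*}\in\partial_\varepsilon h(x)$. The solver then answers $\frac\beta2x+Z$, where

$$Z=J(x)a+\nu rq_{i^*}.$$

The last summand is uniform on $r\mathbb B$ and independent of $a$. So $(a,Z)$ has density at most $\operatorname{vol}(r\mathbb B)^{-2}$, and $Z\in2r\mathbb B$. For any estimator,

$$\Pr\big(\|\hat g(Z)-a\|\le r/4\big)\le\frac{\operatorname{vol}(2r\mathbb B)\operatorname{vol}(\frac r4\mathbb B)}{\operatorname{vol}(r\mathbb B)^2}=2^{-m}.$$

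Since $\nabla f_a(0)=a$ and $e^{-3}+2^{-m}<1/3$, part (a) follows.

**Part (b).** Put $\kappa=\sqrt{K/m}\le1/10$ and $r=\eta(1/\kappa)/7$. Let $a=ru$, with $u$ uniform on the unit sphere, and define the cone

$$\mathcal C=\{x:\ |\langle u,x\rangle|\le\kappa\|x\|\}.$$

*Step 1: the solver can hide $u$ on $\mathcal C$.* The Huber function $P_c(x)=\max_{\|g\|\le1}\{\langle g,x\rangle-c\|g\|^2\}$ is convex and 1-Lipschitz. If $\|x\|\le c$ and $\|z\|\le1/2$, substituting $g=x/(2c)+z$ shows that

$$\nabla P_c(x)+z\in\partial_{c\|z\|^2}P_c(x).\tag{10}$$

Take $h(x)=\frac L4\big(P_{\kappa\delta}(\langle u,x\rangle)+P_\delta(x)\big)$. For $x\in\mathcal C\cap\delta\mathbb B$, apply (10) to the two summands with

$$z_1=-\frac{4\tau r}L\chi(x),\qquad z_2=-\frac{4\tau r}L\langle u,x\rangle\nabla\chi(x).$$

Their norms are at most $4\tau r/L$ and $8\kappa\tau r/L$, both below $1/2$. Hence $\nabla h(x)-\tau J(x)a$ is an approximate subgradient of $h$ with gap at most

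$$\frac L4\big(\kappa\delta z_1^2+\delta\|z_2\|^2\big)\le\frac{4\kappa(1+4\kappa)\delta\tau^2r^2}{L}\le\frac{269\,\kappa\tau^2r^3}{\beta L}\le\varepsilon.$$

Since $J=0$ outside $\delta\mathbb B$, Lemma 2 lets the solver answer $\beta x/2$ at every query in $\mathcal C$.

*Step 2: the method stays in $\mathcal C$.* Fix its randomness and simulate it with the answers $\beta x/2$, together with the values $f_a(x)$ if it receives values.

Without values, the $k$ queries and the output are independent of $u$. By the standard spherical cap bound, each lies outside $\mathcal C$ with probability at most $2e^{-m\kappa^2/2}$. The union bound gives $2(k+1)e^{-K/2}=1/3$.

With values, reveal $\langle u,x\rangle$ at each query. Orthonormalize the queries and the output in order. When a point lies in the previous span, add and reveal a new direction instead. Given the revealed coordinates, the remaining component of $u$ is rotation invariant. The $k+1$ coordinates therefore have the same joint law as in a fixed basis, and their squares sum to $(k+1)/m$ in expectation. By Markov's inequality, the sum exceeds $\kappa^2$ with probability at most $1/3$.

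In both cases, all $k+1$ points lie in $\mathcal C$ with probability at least $2/3$. On this event the simulation is the actual run.

*Step 3: outputs in $\mathcal C$ fail.* If $\hat g\in\mathcal C$, then $\|\hat g-ru\|\ge r\sqrt{1-\kappa^2}\ge r/2$.

Now let $x\in\mathcal C\cap\Lambda$. If $\|x\|\ge3r/\beta$, then $\|\nabla f_a(x)\|\ge3r/2-r=r/2$. Otherwise $\|x\|<\delta/16$, and

$$\langle\nabla f_a(x),u\rangle\ge r\big((255/256)^2-\kappa/8-3\kappa/2\big)\ge r/2.\qquad\square$$

### B.3 Proof of Proposition 2

**Lemma 3 (Ties at prescribed points).** *Let $X\subset\mathbb R^m$ be finite and nonempty, and let $\varphi$ be the density of $\Gamma=N(0,\varsigma^2I)$. There is a convex $\sqrt{2m}\,\varsigma$-Lipschitz function $h$ with the following property. Each $x\in X$ has a fixed $p_x\in\partial h(x)$ and a random $p_x'\in\partial h(x)$ such that $p_x'-p_x$ has density at most $2|X|\varphi$.*

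*Proof.* Let $B=\sqrt{2m}\,\varsigma\mathbb B$. Markov's inequality gives $\Gamma(B)\ge1/2$. For $c\in\mathbb R^X$, set $\psi_c(p)=\max_{x\in X}(\langle p,x\rangle-c_x)$. Let $C_x$ be the compact convex set of $p\in B$ at which $x$ attains this maximum.

We choose $c$ so that the cells have equal mass, as in semi-discrete optimal transport (Aurenhammer et al., 1998). The convex function

$$\Psi(c)=\int_B\psi_c\,d\Gamma+\frac{\Gamma(B)}{|X|}\sum_xc_x$$

is unchanged by adding a constant to $c$ and is coercive on $\{\min_xc_x=0\}$. So it has a minimizer. Cells overlap in null sets, so $\Psi$ is differentiable, with partial derivatives $\Gamma(B)/|X|-\Gamma(C_x)$. At a minimizer, therefore, $\Gamma(C_x)\ge1/(2|X|)$. We take the minimizer of least norm, which depends measurably on $X$.

Define $h(z)=\max_{p\in B}\{\langle p,z\rangle-\psi_c(p)\}$. At $z=x$, the maximand is at most $c_x$, with equality on $C_x$. Thus $C_x\subseteq\partial h(x)$.

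Let $p_x$ be the point of least norm in $C_x$, and draw $p_x'$ from $\Gamma$ conditioned on $C_x$. Every $p\in C_x$ satisfies $\langle p-p_x,p_x\rangle\ge0$, and so $\|p\|\ge\|p-p_x\|$. On its support, the density of $p_x'-p_x$ at $y$ is therefore

$$\varphi(y+p_x)/\Gamma(C_x)\le2|X|\varphi(y).\qquad\square$$

*Proof of Proposition 2.* Run the method on all seeds in parallel. The answers in the first $t-1$ rounds determine the set $X_t$ of $t$-th queries, and $|X_t|\le2^b$. Apply Lemma 3 to $X_t$ with $\varsigma=\tau\sigma$, obtaining $h_t$. Draw fresh vectors $p'_{t,x}$ and answer each $x\in X_t$ by

$$\nabla f(x)+(p'_{t,x}-p_{t,x})/\tau,$$

together with $f(x)$ if values are required.

After $k$ rounds, put $h=\sum_th_t$. This function is convex and $L/2$-Lipschitz. For $x\in X_t$, add one and the same subgradient of $\sum_{t'\ne t}h_{t'}$ at $x$ to both $p_{t,x}$ and $p'_{t,x}$. This gives two subgradients of $h$ with the same difference as before, so later rounds never invalidate earlier answers.

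By Lemma 2, all the answers come from one instance and one exact solver. That solver depends on $t$ and the query, not on the seed.

Fix a seed. Given all draws before round $t$, the error $\xi_t$ has density at most $2^{b+1}$ times that of $N(0,\sigma^2I)$. Integrating successively over rounds $k,k-1,\dots,1$ gives the joint bound. □

### B.4 Proofs of Theorem 3 and Corollary 2

Draw $a$ from $N(0,\frac{\rho^2}{2m}I)$ conditioned on $\|a\|\le\rho$, an event of probability at least $1/2$. Apply Proposition 2 with

$$f(x)=\tfrac\beta2\|x\|^2+\langle a,x\rangle,\qquad\sigma=\rho\sqrt{k/(2m)}.$$

The definition of $\rho$ makes $\sigma$ admissible, and the instance is benign. Since $\nabla f(0)=a$ and $\mathcal G(\hat\lambda)=\beta\hat\lambda+a$, either error equals $\|\hat a-a\|$ for an estimator $\hat a$.

Let $Q$ be the experiment in which $a$ is unconditioned and the errors $\xi_t$ are independent $N(0,\sigma^2I)$. For a fixed seed, the output is a function of $(a,\xi_1,\dots,\xi_k)$. Hence

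$$\Pr(\|\hat a-a\|\le r)\le2^{k(b+1)+1}\,Q(\|\hat a-a\|\le r).\tag{11}$$

Under $Q$, give the method all the vectors $a+\xi_t$ in advance. It can compute every direction from them. The posterior of $a$ is an isotropic Gaussian with variance

$$v^2=\Big(\frac{2m}{\rho^2}+\frac k{\sigma^2}\Big)^{-1}=\frac{\rho^2}{4m}.$$

Each value reveals one linear functional of $a$, chosen from information already available. So the final posterior is an isotropic Gaussian of variance $v^2$ on an affine subspace of dimension at least $n$.

Project onto $n$ of those dimensions. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$, and $n\ge m/2$. Therefore

$$Q(\|\hat a-a\|\le r)\le\Big(\frac{er^2}{nv^2}\Big)^{n/2}\le\Big(\frac{5r}\rho\Big)^n.$$

For $r=\frac\rho{10}2^{-k(b+1)/n}$, the right side of (11) is at most $2^{1-n}$. This proves Theorem 3. □

*Proof of Corollary 2.* The upper bound is Theorem 4 as $\delta\downarrow0$. For the lower bound, use Theorem 3 with $1-2^{1-m}\ge1/2$, $2^{-k/m}\ge1/2$ and $\rho\ge\beta/(4m^{3/2})$. □
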